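# The Structure of Learners with Small ICIMI under a Fixed Data Distribution: Stable Compression, Mutual Information and Pure Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individually conditional individual mutual information (ICIMI) bound controls the expected generalization error through $n$ single-sample terms. Their sum $K$ can stay bounded when the mutual information is infinite and the conditional mutual information is maximal. We determine what $K$ measures when the data distribution is fixed.

To any learner we associate two others with the same output distribution. One is a randomized stable compression scheme that keeps at most $6K$ samples on average. The other has mutual information at most $K$ with the whole training set. For all integrable losses at once, the generalization error of the given learner is a linear combination of theirs, with universal positive coefficients. For every learner, the total cost of this decomposition is optimal up to a constant factor.

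For $\varepsilon,\delta\in(0,1]$ we also construct a purely $\varepsilon$-differentially private learner with the same output distribution. Its generalization error, multiplied by $1+\delta$, is within $81K/(\delta\varepsilon n)$ of the original for every loss in $[0,1]$. All three learners depend on the data distribution.

## I. Introduction

Information theoretic bounds explain generalization by weak dependence between a learner's output and its training data. The first bounds used the mutual information (MI) with the whole training set [1], [2]. They were refined by treating one sample at a time (IMI) [3], by conditioning on a supersample (CMI) [4], and by doing both (CIMI) [5]. Zhou, Tian and Liu [6], and independently Rodríguez-Gálvez et al. [7], then reduced the conditioning to a single pair of samples. The resulting ICIMI terms have the smallest sum among the five measures. Later work has refined these bounds further [8] and identified their limits [9], [10].

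It has remained unclear why a learner has small ICIMI. Small mutual information, differential privacy [4] and stable compression [11] are each sufficient. The example in [6] suggests that there are other reasons. The mean of Gaussian samples has infinite mutual information, is not private, and uses every sample. Yet its ICIMI terms sum to less than one, because each sample is masked by the others.

We show that, for the expected generalization error under a fixed data distribution, this masking can always be replaced by the classical mechanisms. Let $K$ be the sum of the ICIMI terms of a learner $A$.

- **Decomposition (Theorem 3).** There are a randomized stable compression scheme $A_{\rm sc}$ of expected size at most $6K$ and a learner $A_{\rm mi}$ of mutual information at most $K$ such that
$$\mathrm{gen}(A)=2\,\mathrm{gen}(A_{\rm sc})+2^{17}\,\mathrm{gen}(A_{\rm mi})$$
for every integrable loss. The two learners run separately, and the information of $A_{\rm mi}$ is unconditional. Up to constants, $K$ is the least total cost of such a decomposition.
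- **Privacy (Theorem 4).** For losses in $[0,1]$, one $\varepsilon$-differentially private learner reproduces $\mathrm{gen}(A)$ up to a factor $1+\delta$ and an error $O(K/(\delta\varepsilon n))$. This error is linear in $K/n$, whereas the ICIMI bound has a square root.

The new learners have the same output distribution as $A$, and hence the same population risk. They depend on the data distribution, and we make no claim about computation or tail probabilities.

The main tool is a realization lemma, which constructs a learner from prescribed single-sample laws. It is related to the Bernoulli theorem of Bednorz and Latała [15], its extension by Bednorz and Martynek [16], and van Handel's convex order form of the sub-Gaussian comparison [17]. Our proof is self-contained. Its strategy of estimation in a Cauchy channel is due to Liu and Zadik [19], who built on Zadik [18].

## II. Preliminary

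The data space $\mathcal Z$ and the hypothesis space $\mathcal W$ are standard Borel, and information is measured in nats. The training vector $Z_{[n]}$ has law $\xi^n$ for a fixed $\xi$. A learner $A$ is a kernel $P_{W|Z_{[n]}}$, so any joint law of $(W,Z_{[n]})$ with $Z_{[n]}\sim\xi^n$ defines one. Its *output law* is $\mu=P_W$. Its *profile* $D(A)$ is the $n$-tuple of signed measures
$$D_i(A)=P_{W,Z_i}-\mu\otimes\xi .$$
A loss $\ell$ is *integrable* for $A$ if it is integrable under $\mu\otimes\xi$ and under every $P_{W,Z_i}$. The expected population loss minus the expected empirical loss is then
$$\mathrm{gen}(A)=-\frac1n\sum_{i=1}^n\int \ell\,dD_i(A).\tag{1}$$

We write $\|D\|_1$ for the sum of the total variation norms of the $D_i$. When the $D_i$ have densities with respect to $\mu\otimes\xi$, we identify the profile with these densities. For tuples of functions on $\mathcal W\times\mathcal Z$, let
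$$\langle t,b\rangle=\sum_i\int t_ib_i\,d(\mu\otimes\xi),\qquad \|b\|^2=\langle b,b\rangle .$$

A *selection rule* assigns to each indexed subsample $z_J$, $J\subseteq[n]$, a distribution $q(\cdot|z_J)$ on the subsets of $J$. It is *stable* if, for $\xi^n$-almost every $z$,
$$q(T|z_{J'})\ge q(T|z_J)\quad\text{whenever } T\subseteq J'\subseteq J .$$
For a deterministic rule this says that deleting unselected samples does not change the selection, as in [12]. A *stable compression scheme* draws $T\sim q(\cdot|Z_{[n]})$ from a stable rule, and then draws $W$ from a kernel that sees only the *pattern* $(T,Z_T)$. Its *size* is $\mathbb E|T|$.

A learner is *$\varepsilon$-differentially private* [13] if, on every input, changing one sample changes the probability of each output event by a factor of at most $e^\varepsilon$.

## III. Review of Related Results

### A. Mutual information based bounds

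**Theorem 1** (MI and IMI bounds [2], [3]). *If $\ell\in[0,1]$, then*
$$\mathrm{gen}(A)\le\frac1n\sum_i\sqrt{\tfrac12I(W;Z_i)}\le\sqrt{\frac{I(W;Z_{[n]})}{2n}} .$$

The second inequality uses the independence of the samples, which gives $\sum_iI(W;Z_i)\le I(W;Z_{[n]})$.

### B. Conditional mutual information based bounds

Let $Z_i^\pm$, $i\in[n]$, be independent pairs with law $\xi^2$. Let $R_i$ be independent uniform signs, and train on $Z_i=Z_i^{R_i}$. Define
$$K(A)=\sum_{i=1}^n I(W;R_i|Z_i^\pm).$$

**Theorem 2** (ICIMI bound [6], [7]). *If $\ell\in[0,1]$, then*
$$\mathrm{gen}(A)\le\frac1n\sum_i\sqrt{2I(W;R_i|Z_i^\pm)}\le\sqrt{\frac{2K(A)}n}.$$

The comparisons in [5], [6] give
$$K(A)\le I(W;R_{[n]}|Z^\pm_{[n]})\le I(W;Z_{[n]}),\qquad K(A)\le\sum_iI(W;Z_i).\tag{2}$$

A deterministic stable compression scheme of size $k$ has CMI at most $2k\ln2$ [11]. An $\varepsilon$-differentially private learner has CMI at most $n\varepsilon^2/2$ [4]. Both results lead from a mechanism to an information bound.

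In the other direction, Cuff and Yu [14] derive approximate privacy from an information constraint. Their constraint conditions on all the other samples and must hold for every input distribution. We know of no earlier converse that starts from single-sample terms under one distribution.

## IV. New Result

### A. A motivating example

**Example 1** (Gaussian mean [3], [6]). Let $\xi=N(\theta,1)$, $n\ge2$, and $W=\bar Z=\frac1n\sum_iZ_i$. The MI is infinite and the CMI is $n\ln2$, while (2) gives $K\le\frac n2\ln\frac n{n-1}<1$.

One might look for a simpler learner with exactly the same output law and profile. There is none. The quantity $\mathbb E(W'-\bar Z)^2$ is determined by the laws of the pairs $(W',Z_i)$, so any such learner has $W'=\bar Z$ almost surely.

We therefore allow the profile to be multiplied by a constant. By (1), this multiplies the generalization error by the same constant for every loss.

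### B. A realization lemma

Call a tuple $b$ *centered* if each $b_i$ has mean zero in either variable when the other is fixed. If $U$ is produced from $W\sim\mu$ by a channel, let $\mathbb E[b|U]$ be the tuple of functions $(U,z)\mapsto\mathbb E[b_i(W,z)|U]$. Its norm is taken under $P_U\otimes\xi$.

**Lemma 1** (Realization lemma). *Let $b$ be centered, with $|b_i|\le1$. Suppose that*
$$\|\mathbb E[b|U]\|^2\le I(W;U)\tag{3}$$
*for every channel from $W\sim\mu$ to a finite-valued $U$. Then some learner has output law $\mu$, profile $b/(3\cdot2^{11})$, and $I(W;Z_{[n]})\le2^{-22}\|b\|^2$.*

Up to a constant, every bounded profile satisfies (3); see (4) below. Thus, for bounded likelihood ratios and up to a constant, the inequality $\sum_iI(U;Z_i)\le I(U;W)$ is the only restriction that independence of the samples places on single-sample laws. The proof is in Section IV-G.

### C. The decomposition theorem

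**Theorem 3.** *Fix $\xi$, and let $A$ be a learner with output law $\mu$ and $K=K(A)$. There are a stable compression scheme $A_{\rm sc}$ of size at most $6K$ and a learner $A_{\rm mi}$ with $I(W;Z_{[n]})\le K$, both with output law $\mu$, such that*
$$D(A)=2D(A_{\rm sc})+2^{17}D(A_{\rm mi}).$$
*Hence $\mathrm{gen}(A)=2\,\mathrm{gen}(A_{\rm sc})+2^{17}\mathrm{gen}(A_{\rm mi})$ for every loss integrable for $A$.*

*Conversely, in any decomposition of $D(A)$ of this form, the size of $A_{\rm sc}$ plus the mutual information of $A_{\rm mi}$ is at least $cK$, where $c>0$ is universal.*

The proof uses three further lemmas, which are proved in the appendix. Let $\omega(x)=\min(x^2,|x|)$. For signed measures with Lebesgue decompositions $D_i=u_i\,(\mu\otimes\xi)+D_i^\perp$, put
$$\Omega(D)=\sum_i\int\omega(u_i)\,d(\mu\otimes\xi)+\|D^\perp\|_1 .$$
The following properties come directly from the corresponding inequalities for $\omega$:

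- $\Omega(D+D')\le2\Omega(D)+2\Omega(D')$.
- $\Omega(aD)\le a^2\Omega(D)$ for $a\ge1$.
- $\Omega(D)\le\|D\|_1$.
- $\|r\|^2\le3\Omega(r)$ if all $|r_i|\le3$.

**Lemma 2.** *Every learner satisfies $\frac13K(A)\le\Omega(D(A))\le12K(A)$.*

Let $A^U$ denote $A$ followed by a channel from $W$ to $U$. Lemma 2, (2) and data processing give
$$\Omega(D(A^U))\le12\sum_iI(U;Z_i)\le12I(W;U).\tag{4}$$

**Lemma 3.** *A stable compression scheme of size $k$ has $\|D\|_1\le4k$ and CMI at most $2k\ln2$.*

The next lemma makes an arbitrary selection stable, with only a bounded effect on the unselected samples.

**Lemma 4.** *Let $(W,T,Z_{[n]})$ have any joint law with $W\sim\mu$, $T\subseteq[n]$ and $Z_{[n]}\sim\xi^n$. Let $\nu_i=\mathbb P((W,Z_i)\in\cdot\,,\ i\in T)$. There is a stable compression scheme of size $\frac12\mathbb E|T|$ whose output $W'$ has law $\mu$ and satisfies*
$$\tfrac12\nu_i\le P_{W',Z_i}\le\tfrac12\nu_i+2\,\mu\otimes\xi\qquad\text{for all } i.$$

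*Proof of Theorem 3.* Let $\nu_i$ be the positive part of $P_{W,Z_i}-2\,\mu\otimes\xi$. Run $A$, and put $i$ in $T$ with probability $\frac{d\nu_i}{dP_{W,Z_i}}(W,Z_i)$. Since $(u-1)_+\le\omega(u)$, we have
$$\mathbb E|T|\le\Omega(D(A))\le12K .$$
Let $A_{\rm sc}$ be the scheme given by Lemma 4. Its size is at most $6K$.

Consider the remainder
$$D_i(A)-2D_i(A_{\rm sc})=(P_{W,Z_i}-\nu_i)-(2P_{W',Z_i}-\nu_i)+\mu\otimes\xi .$$
The first bracket has a density in $[0,2]$, and the second has a density in $[0,4]$. So the remainder has a centered density $r_i$ with $|r_i|\le3$. By Lemmas 2 and 3,
$$\|r\|^2\le3\big[2\Omega(D(A))+8\Omega(D(A_{\rm sc}))\big]\le3[24K+192K]=648K .$$
For any channel, $\mathbb E[r|U]$ is the density of $D(A^U)-2D(A_{\rm sc}^U)$. The same calculation with (4) gives
$$\|\mathbb E[r|U]\|^2\le360\,I(W;U).$$

Therefore $b=3r/64$ satisfies the hypotheses of Lemma 1. We obtain a learner $A_{\rm mi}$ with profile $2^{-17}r$ and mutual information at most $2^{-22}\cdot648K\le K$. The single-sample laws of both new learners are at most $P_{W,Z_i}+2\,\mu\otimes\xi$. A loss integrable for $A$ is thus integrable for them, and (1) applies.

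For the converse, let $k$ be the size and $I$ the mutual information in a decomposition. Lemmas 2 and 3 and (2) give
$$K\le3\Omega(D(A))\le3\big[8\cdot4k+2^{35}\cdot12I\big].\qquad\blacksquare$$

### D. Reduction to a private learner

If an additive error is allowed, the coefficient can be taken arbitrarily close to one. The substitute learner can then satisfy a guarantee on every input, although $K$ is only an average under $\xi$.

**Theorem 4.** *Fix $\xi$, let $A$ be a learner with output law $\mu$ and $K=K(A)$, and let $\varepsilon,\delta\in(0,1]$. There is an $\varepsilon$-differentially private learner $A_{\rm dp}$ with output law $\mu$ such that*
$$\|D(A)-(1+\delta)D(A_{\rm dp})\|_1\le\frac{162K}{\delta\varepsilon}.\tag{5}$$
*In particular, for every loss in $[0,1]$,*
$$|\mathrm{gen}(A)-(1+\delta)\,\mathrm{gen}(A_{\rm dp})|\le\frac{81K}{\delta\varepsilon n}.$$

*Proof.* We prove (5) with constant $81$ when $\mathcal W$ and $\mathcal Z$ are finite and $\mu,\xi$ have full support. The appendix treats general spaces at the cost of a factor of two. The second claim follows from (1), because each $D_i$ has total mass zero.

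Let $u$ be the profile of $A$. The profiles of private learners with output law $\mu$ form a compact convex set. By the minimax theorem, it suffices to find, for each $t$ with $|t_i|\le1$, such a profile $u'$ with
$$\langle t,u\rangle\le(1+\delta)\langle t,u'\rangle+\frac{81K}{\delta\varepsilon}.\tag{6}$$

Put $\lambda=\varepsilon/4$, and use the exponential mechanism [20]
$$\pi(w|z)=\frac{\alpha(w)\,e^{\lambda\sum_it_i(w,z_i)}}{S(z)},$$
where $S(z)$ normalizes. By Sinkhorn's theorem [21], a positive matrix can be scaled to any positive row and column sums with equal totals. We may thus choose $\alpha>0$ so that the output law is $\mu$. Changing one sample changes the numerator and the denominator by factors of at most $e^{2\lambda}$, so $\pi$ is $\varepsilon$-differentially private.

Let $u'$ be the profile of $\pi$, and let $\Gamma=\langle t,u'\rangle$. With $(W,Z)$ drawn from this learner, define
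$$\bar t_i(z)=\mathbb E[t_i(W,z)|Z],\qquad x_i(z)=t_i(W,z)-\bar t_i(z),$$
$$\tilde x_i=x_i-\int x_i\,d\xi,\qquad V=\sum_i\mathbb E\int\tilde x_i^2\,d\xi .$$

We first bound $V$. Let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by a fresh sample $Z_i'$. Put $y_i(w)=t_i(w,Z_i)-t_i(w,Z_i')$ and $\pi_s\propto\pi(\cdot|Z^{(i)})e^{sy_i}$, so that $\pi_\lambda=\pi(\cdot|Z)$. Exchanging $Z_i$ and $Z_i'$ shows that
$$\Gamma=\frac12\sum_i\mathbb E\big[\mathbb E_{\pi_\lambda}y_i-\mathbb E_{\pi_0}y_i\big]=\frac12\sum_i\mathbb E\int_0^\lambda\mathrm{Var}_{\pi_s}(y_i)\,ds .$$
For $0\le s\le\lambda$, the law $\pi_s$ is at least $e^{-4\lambda}\ge e^{-1}$ times the law that $\pi$ produces when a third independent sample is placed in position $i$. The variances compare by the same factor. Hence $\Gamma\ge\lambda V/e$, that is,
$$V\le4e\Gamma/\varepsilon .\tag{7}$$

Next we compare $\pi$ with $A$. Given $W$, draw $Z^*$ independently of $Z$ so that $(W,Z^*)$ has the joint law under $A$. Jensen's inequality gives
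$$\ln S(Z^*)-\ln S(Z)\ge\lambda\sum_i\big[\bar t_i(Z_i^*)-\bar t_i(Z_i)\big].$$
The left side has mean zero, since both samples have law $\xi^n$. Thus $\sum_i\mathbb E\bar t_i(Z_i^*)\le\sum_i\mathbb E\,t_i(W,Z_i)$, and so
$$\langle t,u\rangle-\Gamma\le\sum_i\mathbb E\,x_i(Z_i^*)=\sum_i\mathbb E\int\tilde x_i(z)\,u_i(W,z)\,\xi(dz).$$
The equality uses $\mathbb E x_i(z)=0$ and $\int u_i(w,\cdot)\,d\xi=0$.

Apply the Cauchy–Schwarz inequality where $|u_i|\le1$, and use $|\tilde x_i|\le4$ elsewhere. Lemma 2 and (7) give
$$\langle t,u\rangle-\Gamma\le\sqrt{12KV}+48K\le\delta\Gamma+\frac{12eK}{\delta\varepsilon}+48K .$$
Since $12e+48<81$, this proves (6). $\blacksquare$

*Remark.* For fixed $\delta$, the order $K/\varepsilon$ in (5) cannot be improved. Let $\varepsilon\le1/8$, and let the samples be uniform signs. With probability $p$, output independent signs $W_i$ with $\mathbb E[W_i|Z]=8\varepsilon Z_i$, and otherwise output a blank. Then $K\le64np\varepsilon^2$. The profile of an $\varepsilon$-private learner is bounded by $e^\varepsilon-1\le2\varepsilon$, so the left side of (5) is at least $4np\varepsilon\ge K/(16\varepsilon)$.

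### E. Comparison of the bounds

Fix $\xi$, $\mu$ and a loss. Theorem 3 shows that a bound in terms of $K$ need only be checked on stable compression schemes and on learners of small mutual information. It then holds, up to universal constants, for all learners for which the loss is integrable. Both components have CMI at most $9K$, so this covers every nondecreasing bound in terms of CMI.

Theorem 4 explains the square root in Theorem 2. For a loss in $[0,1]$, the private learner contributes $O(\varepsilon)$ and the remainder contributes $O(K/(\varepsilon n))$. The two balance at $\sqrt{K/n}$.

It is natural to hope that the compression term can be dropped if $K$ is replaced by the larger quantity $\sum_iI(W;Z_i)$. This is false, as we show in the appendix.

**Proposition 1.** *For every $c\in(0,1]$ and $L>0$, there are $n$, $\xi$ and a learner $A$ with $\sum_iI(W;Z_i)<\infty$ such that every learner with the same output law and profile $cD(A)$ has mutual information greater than $L\sum_iI(W;Z_i)$.*

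The dependence on $\xi$ in Theorem 3 is also necessary. Let $\xi$ be uniform on a subspace of $\mathbb F_2^d$, and let $W=Z_1+Z_2$. Then $K=0$ and $\mu=\xi$ for every subspace. A single scheme that keeps no samples cannot have all of these output laws.

### F. Revisiting the example

For the Gaussian mean, Theorem 3 gives a stable scheme of size at most six and a learner that uses at most one nat. Together they determine the generalization error of $\bar Z$ for every integrable loss.

Compression alone would be far more expensive. For the loss $\mathbf 1\{(w-\theta)(z-\theta)<0\}$, the generalization error of $\bar Z$ is $\frac1\pi\arcsin(n^{-1/2})$. By Lemma 3, a stable scheme with profile $cD(A)$ must therefore have size at least $c\sqrt n/(2\pi)$. With Proposition 1, this shows that both components of the decomposition are needed.

The same loss shows that the order $n^{-1/2}$ in Theorem 2 is attained. For fixed $\varepsilon$ and $\delta$, the error in Theorem 4 is only $O(1/n)$.

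### G. Proof of the realization lemma

Assume that $\mathcal W$ and $\mathcal Z$ are finite and that $\mu,\xi$ have full support. The general case is in the appendix.

Let $\mathcal P$ be the compact convex set of profiles of learners with output law $\mu$. Steps 1–3 show that $2^{-11}b\in\mathcal P$, and Step 4 reduces the mutual information. By separation, the first claim follows if every tuple $t$ satisfies
$$\langle t,b\rangle\le2^{11}G,\qquad G:=\max_{u\in\mathcal P}\langle t,u\rangle .\tag{8}$$

Fix $t$, and write
$$x_i(w,z^\pm)=t_i(w,z^+)-t_i(w,z^-),\qquad\gamma_s(a)=\frac{a^2}{s^2+a^2}.$$
A *replica* of $W$ given an observation is a conditionally independent draw from the posterior.

**Step 1: an estimation bound.** Condition on the table $Z^\pm_{[n]}$, and let $x(w)\in\mathbb R^n$ have coordinates $x_i(w)=x_i(w,Z_i^\pm)$. Let $B$ be the maximum of $\mathbb E[R\cdot x(W)]$ over all couplings of $W\sim\mu$ with a uniform sign vector $R$.

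Use an optimal coupling for each table, and set $Z_i=Z_i^{R_i}$. This defines a learner whose output is independent of the table. Its profile $u$ has $\langle t,u\rangle=\frac12\mathbb EB$, and therefore $\mathbb EB\le2G$.

For a fixed table, linear programming duality provides a function $\phi$ with
$$B=\mathbb E\max_v\,[R\cdot x(v)-\phi(v)]+\int\phi\,d\mu .$$
Now take $W\sim\mu$ independent of the table. Let $N$ be an independent vector of i.i.d. standard Cauchy variables, and put $Y^s=x(W)+sN$. Define
$$h(s)=\max_v\big\{s|N|_1-|Y^s-x(v)|_1-\phi(v)+\phi(W)\big\},$$
where $|\cdot|_1$ is the $\ell_1$ norm on $\mathbb R^n$. The choice $v=W$ gives $h(0)\ge0$. As $s\to\infty$, the first two terms tend to $\mathrm{sgn}(N)\cdot(x(v)-x(W))$, so $\mathbb Eh(\infty)=B$.

The function $h$ is piecewise linear, and a maximizer $\hat v$ can be chosen as a function of $Y^s$. For almost every $s$,
$$h'(s)=2\sum_i|N_i|\,\mathbf 1\{Y_i^s\text{ lies strictly between }x_i(W)\text{ and }x_i(\hat v)\}.\tag{9}$$

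Condition further on $Y^s_{-i}$, the vector with coordinate $i$ removed. Let $X=x_i(W)$, let $X'$ be a conditionally independent copy, and put $\kappa(a)=a_+/(s^2+a^2)$.

Write the expectation of the $i$th summand in (9) as an integral over the value $y$ of $Y_i^s$. According to the side of $y$ on which $x_i(\hat v)$ lies, the integrand is $\frac1\pi\mathbb E\kappa(y-X)$ or $\frac1\pi\mathbb E\kappa(X'-y)$. Both are at least $\frac1\pi\mathbb E\min\{\kappa(y-X),\kappa(X'-y)\}$. If $a=X'-X>0$, then
$$\int\min\{\kappa(y-X),\kappa(X'-y)\}\,dy\ge\int_0^a\frac{\min(r,a-r)}{s^2+a^2}\,dr=\frac{\gamma_s(a)}4 .$$
By the symmetry of $X$ and $X'$, the summand has expectation at least $\frac1{8\pi}\mathbb E\gamma_s(X-X')$.

Let $W^{(i)}$ be a replica given $(Z^\pm_{[n]},Y^s_{-i})$. Averaging over the table as well, define
$$d(s)=\sum_i\mathbb E\,\gamma_s\big(x_i(W)-x_i(W^{(i)})\big).$$
Integrating (9) gives
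$$\int_0^\infty d(s)\,ds\le4\pi\,\mathbb EB\le8\pi G.\tag{10}$$

**Step 2: an information bound.** We have $\gamma_s(a)=s\int_0^\infty(1-\cos\zeta a)e^{-s\zeta}d\zeta$. For conditionally i.i.d. $X,X'$, the quantity $\mathbb E\gamma_s(X-X')$ is therefore a mixture of expected conditional variances of $e^{\sqrt{-1}\,\zeta X}$. It can only increase when the observation is degraded.

Let $V_s$ be a replica given $(Z^\pm_{[n]},Y^s)$, and let $\tilde Z^\pm$ be a fresh pair. Then
$$\sum_i\mathbb E\,\gamma_\sigma\big(x_i(W)-x_i(V_s)\big)\le d(\sigma)\qquad(\sigma\ge s),\tag{11}$$
$$\sum_i\mathbb E\,\gamma_s\big(x_i(W,\tilde Z^\pm)-x_i(V_s,\tilde Z^\pm)\big)\le d(s).\tag{12}$$
For (11), add Cauchy noise of scale $\sigma-s$ and discard coordinate $i$. For (12), discard $(Z_i^\pm,Y_i^s)$; after that, $\tilde Z^\pm$ and $Z_i^\pm$ play identical roles.

Put $I_s=I(W;Z^\pm_{[n]},Y^s)$. The relative entropy between Cauchy laws of scale $s$ whose centers differ by $a$ is $\ln(1+a^2/(4s^2))$ [22]. Moreover,
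$$\ln\Big(1+\frac{a^2}{4s^2}\Big)=2\int_{2s}^\infty\gamma_\sigma(a)\frac{d\sigma}\sigma .$$
Reveal, before $Y^s$, an observation with independent noise of scale $2s$. The chain rule, convexity of relative entropy and (11) give
$$I_s\le I_{2s}+\sum_i\mathbb E\ln\Big(1+\frac{(x_i(W)-x_i(V_{2s}))^2}{4s^2}\Big)\le I_{2s}+2\int_{2s}^\infty d(\sigma)\frac{d\sigma}\sigma .$$

The function $I_s$ is integrable, since $I_s\le\ln|\mathcal W|$ and $I_s=O(s^{-2})$. Integrating the last display yields $\int I_s\,ds\le2\int d(s)\,ds$. By (10), the function $F(s)=d(s)+I_s$ has integral at most $24\pi G$.

Average over $s_0\in[1,2)$ with respect to $ds_0/s_0$. This produces a grid $s_k=2^ks_0$, $k\in\mathbb Z$, with
$$\sum_ks_kF(s_k)\le\frac{24\pi G}{\ln2}.\tag{13}$$

**Step 3: chaining.** Take the variables $V_{s_k}$ to be conditionally independent given $W$. Fix $i$, and abbreviate
$$a=x_i(W,\tilde Z^\pm),\qquad a_k=x_i(V_{s_k},\tilde Z^\pm),\qquad\eta_k=\gamma_{s_k}(a-a_k).$$
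Let $g_{k,i}$ be $a_k-a_{k+1}$ clipped to $[-3s_k,3s_k]$. For $M$ so large that $s_M\ge2\max|x_i|$, we claim that
$$\Big|a-a_M-\sum_{k<M}g_{k,i}\Big|\le16\sum_ks_k\eta_k,\qquad g_{k,i}^2\le18s_k^2(\eta_k+\eta_{k+1}).\tag{14}$$

For the first bound, let $j$ be the largest index with $|a-a_j|>s_j$. If there is none, the left side is zero. Otherwise the terms with $k>j$ are not clipped, and they telescope. The left side is then at most $s_{j+1}+\sum_{k\le j}3s_k=8s_j$, while $\eta_j>\frac12$.

The second bound is clear if $\eta_k$ or $\eta_{k+1}$ exceeds $\frac12$. Otherwise it follows from $(a-a_l)^2\le2s_l^2\eta_l$ for $l=k,k+1$.

Let $\beta_i=b_i(W,\tilde Z^+)-b_i(W,\tilde Z^-)$. Then $|\beta_i|\le2$, and centering gives
$$2\langle t,b\rangle=\sum_i\mathbb E\big[x_i(W,\tilde Z^\pm)\beta_i\big].$$
The variable $g_{k,i}$ depends only on $\tilde Z^\pm$ and $U=(V_{s_k},V_{s_{k+1}})$, and $I(W;U)\le I_{s_k}+I_{s_{k+1}}$. The Cauchy–Schwarz inequality with (3), (12) and (14) gives
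$$\sum_i\mathbb E[g_{k,i}\beta_i]\le\sqrt{18s_k^2\big(d(s_k)+d(s_{k+1})\big)}\sqrt{2\big(I_{s_k}+I_{s_{k+1}}\big)}\le3s_k\big(F(s_k)+F(s_{k+1})\big).$$

By the same argument, the terms $a_M$ contribute $O(\sqrt{I_{s_M}})$, which vanishes as $M\to\infty$. The remainder in (14) contributes at most $32\sum_ks_kd(s_k)$. Hence
$$2\langle t,b\rangle\le37\sum_ks_kF(s_k),$$
and (13) proves (8).

**Step 4: reducing the information.** We now have a joint law of $(W,Z_{[n]})$ with profile $v=2^{-11}b$. Given $(W,Z_{[n]})$, draw, independently for each $i$,
$$Y_i\sim(1+v_i(W,\cdot))\xi,\qquad\hat Z_i\sim\tfrac13\delta_{Z_i}+\tfrac13\delta_{Y_i}+\tfrac13(1-v_i(W,\cdot))\xi .$$

Given $(W,Z_{[n]})$, the $\hat Z_i$ are independent with laws $\frac13\delta_{Z_i}+\frac23\xi$. Thus $\hat Z_{[n]}\sim\xi^n$.

Given $(W,Y_{[n]})$, the sample $Z_i$ has law $(1+v_i(W,\cdot))\xi$. Thus $\hat Z_i$ has law $\frac13\delta_{Y_i}+\frac23\xi$, and the same holds given $Y_{[n]}$ alone.

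Let $W'$ be a replica of $W$ given $Y_{[n]}$, drawn with fresh randomness. Then $W'\sim\mu$, and given $W'$ the sample $\hat Z_i$ has law $(1+\frac13v_i(W',\cdot))\xi$. So $(W',\hat Z_{[n]})$ defines a learner with profile $v/3$. Finally,
$$I(W';\hat Z_{[n]})\le I(W;Y_{[n]})\le\sum_i\mathbb E\,D_{\rm KL}\big((1+v_i(W,\cdot))\xi\,\|\,\xi\big)\le\|v\|^2.\qquad\blacksquare$$

## V. Conclusion

For a fixed data distribution, the sum of the ICIMI terms is, up to constants, the least cost of reproducing a learner's single-sample behavior with a stable compression scheme and a learner of small mutual information. For bounded losses, a purely private learner reproduces that behavior up to a factor near one and an error linear in $K/n$.

We have not optimized the constants. We do not know whether the factor $1/\delta$ in Theorem 4 is needed, or whether $A_{\rm mi}$ in Theorem 3 can be made $O(1)$-differentially private with no additive error.

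## Appendix

For limiting arguments, fix increasing sequences of finite partitions that generate the $\sigma$-fields of $\mathcal W$ and $\mathcal Z$. Null cells of $\mathcal W$ are discarded. A sample in a null cell of $\mathcal Z$ is treated as one fixed point that lies in no null cell. Replacing each variable by its cell at level $l$ is called *quantization*.

*Proof of Lemma 2.* Let $M_\pm$ be the law of $(W,Z_i^+,Z_i^-)$ given $R_i=\pm1$. Then $I(W;R_i|Z_i^\pm)=I(R_i;W,Z_i^\pm)$ is the Jensen–Shannon divergence $\mathrm{JS}(M_+,M_-)$. With $\Delta(P,Q)=\int(dP-dQ)^2/(dP+dQ)$, Topsøe's inequality [23] states that
$$\tfrac14\Delta\le\mathrm{JS}\le\tfrac{\ln2}2\Delta .\tag{15}$$

Let $\Omega_i$ be the $i$th term of $\Omega(D(A))$. Discarding $Z_i^-$ and using $u^2/(2+u)\ge\omega(u)/3$ for $u\ge-1$, we get
$$\Delta(M_+,M_-)\ge\Delta(P_{W,Z_i},\mu\otimes\xi)\ge\Omega_i/3 .$$

For the other direction, put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\Delta\le2H^2$. The triangle inequality through $\mu\otimes\xi^2$ and the bound $(\sqrt{1+u}-1)^2\le\omega(u)$ give
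$$\Delta(M_+,M_-)\le8H^2(P_{W,Z_i},\mu\otimes\xi)\le8\Omega_i .$$
Now apply (15) and sum over $i$. $\blacksquare$

*Proof of Lemma 3.* We adapt the argument of [11]. Deleting sample $i$ does not decrease the probability of any pattern that avoids $i$. It therefore moves the law of the pattern by total variation distance exactly $q(i\in T|z)$.

Replacing sample $i$ by a fresh one thus moves the output distribution by at most $2\mathbb P(i\in T)$ on average. This gives $\|D\|_1\le4k$.

By (15), $\mathrm{JS}$ is at most $\ln2$ times the total variation distance. Since the signs are independent,
$$I(W;R_{[n]}|Z^\pm_{[n]})\le\sum_iI(W;R_i|R_{-i},Z^\pm_{[n]})\le2k\ln2.\qquad\blacksquare$$

*Proof of Lemma 4.* Let $J_0$ be an independent, uniformly random subset of $[n]$, and let $\tau=(T\cap J_0,Z_{T\cap J_0})$. We first find a stable rule $q_0$ which, applied to $Z_{J_0}$, selects a pattern $\tau'$ with the same law as $\tau$.

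Suppose that $\mathcal Z$ is finite. Each linear order on the patterns defines a stable rule, which selects the first pattern contained in its input. For any real function $f$ on patterns, ordering by decreasing $f$ gives $\mathbb Ef(\tau')\ge\mathbb Ef(\tau)$, because $\tau$ is itself contained in $Z_{J_0}$. By separation, the law of $\tau$ is a convex combination of the laws produced by these rules. Let $q_0$ be the corresponding mixture. This is the greedy description of a polymatroid base polytope [24].

For general $\mathcal Z$, carry out this construction at every quantization level. Take a weak-\* subsequential limit of the finitely many functions $q_0(T|\cdot)\in L_\infty(\xi^J)$. Normalization and stability pass to the limit almost everywhere. The limiting pattern law agrees with that of $\tau$ on every cell, so the two laws are equal.

Define $q(T|z_J)=\mathbb E_{J_0}\,q_0(T|z_{J\cap J_0})$, which is again stable. Reconstruct $W'$ from $\tau'$ using the kernel $P_{W|\tau}$. Then $(W',\tau')$ has the law of $(W,\tau)$, which gives the stated output law and size.

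The event that $i$ is selected contributes exactly $\nu_i/2$ to $P_{W',Z_i}$. For a set $E$ of patterns that avoid $i$, stability gives
$$\mathbb P(\tau'\in E,\ Z_i\in F)\le\mathbb P(\tau'\in E\mid i\notin J_0)\,\xi(F)\le2\,\mathbb P(\tau'\in E)\,\xi(F).$$
After reconstruction, the event that $i$ is not selected therefore contributes at most $2\,\mu\otimes\xi$. $\blacksquare$

*Lemma 1 for general spaces.* Let $b^{(l)}$ be the average of $b$ over the cells at level $l$. By Jensen's inequality it satisfies the hypotheses on the quantized spaces, and $\|b^{(l)}\|\le\|b\|$.

Represent the resulting finite learner by a piecewise constant density $f_l$ with respect to $\mu\otimes\xi^n$. Since $\int f_l\ln f_l\le2^{-22}\|b\|^2$, these densities are uniformly integrable. A subsequence converges weakly in $L_1$ to a density $f$ with marginals $\mu$ and $\xi^n$.

The limit has the required profile, because $b^{(l)}\to b$ in $L_1$. The information bound follows from lower semicontinuity of relative entropy. $\blacksquare$

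*Theorem 4 for general spaces.* Quantization does not increase $K=\sum_iI(R_i;W,Z_i^\pm)$. Apply the finite case with $\varepsilon/2$ at each level. The resulting piecewise constant densities lie between $e^{-n\varepsilon/2}$ and $e^{n\varepsilon/2}$, so they have a weak-\* subsequential limit $f$.

This limit has marginals $\mu$ and $\xi^n$. It satisfies (5) after quantization at each fixed level, and hence satisfies (5).

The cell averages of $f$ change by a factor of at most $e^{\varepsilon/2}$ when one sample changes. So does their pointwise limit superior $\bar f$, which equals $f$ almost everywhere. The kernel $\bar f(w,z)\mu(dw)/\int\bar f(\cdot,z)\,d\mu$ therefore has the same joint law, and it is $\varepsilon$-differentially private on every input. $\blacksquare$

*Proof of Proposition 1.* Take $n\ge3/c$. Let $Z_i=(Z_{i1},\dots,Z_{in})$ consist of independent standard Gaussian vectors in $\mathbb R^m$. The learner outputs $W_{ij}=(Z_{ij}+Z_{ji})/\sqrt2$ for every unordered pair $i\ne j$. Then
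$$\sum_iI(W;Z_i)=n(n-1)\frac m2\ln2\le n^2m .$$

Let $W'$ have the same law and profile $cD(A)$, and fix a small $\eta>0$. Let $E_i$ be the event that $W'_{ij}\cdot Z_{ij}\ge(1-\eta)m/\sqrt2$ for all $j\ne i$. Since $P_{W',Z_i}\ge cP_{W,Z_i}$, we have $\mathbb P(E_i)\ge c-o(1)$ as $m\to\infty$. By Bonferroni's inequality, some pair has $\mathbb P(E_i\cap E_j)\ge4/n^2-o(1)$.

Put $S=(Z_{ij}+Z_{ji})/\sqrt2$. On $E_i\cap E_j$ we have $W'_{ij}\cdot S\ge(1-\eta)m$. Both vectors are standard Gaussian, so their squared norms are at most $(1+\eta)m$ with probability $1-o(1)$. For large $m$, it follows that
$$\mathbb P\big(|W'_{ij}-S|^2\le4\eta m\big)\ge1/n^2 .$$

If $W'$ were independent of the data, this probability would be at most $(2e\eta)^{m/2}$, by the chi-square Chernoff bound. Data processing gives
$$I(W';Z_{[n]})\ge\frac m{2n^2}\ln\frac1{2e\eta}-\ln2 .$$
Taking $\eta$ small and then $m$ large makes this exceed $Ln^2m$. $\blacksquare$
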